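# One Stochastic Weight Makes Infinitely Deep Bayesian Neural Networks Universal in Total Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Calvo-Ordoñez et al. (2024) proved that partially stochastic infinitely deep Bayesian neural networks (PSDE-BNNs) approximate conditional distributions that have a continuous generator. Their network has an augmented hidden state, and its numbers of weights and Brownian motions depend on the target and the accuracy. We show that one neuron with one stochastic weight is enough, even if that weight follows its prior and diffuses on an arbitrarily short interval. With hidden dimension $\max\{d_x,d_y,2\}$, this network approximates every weakly continuous conditional distribution, uniformly on compact sets of inputs. No PSDE-BNN of smaller hidden dimension does so. For targets with continuous densities, the approximation holds in total variation, and it extends to the joint predictive law at any number of distinct inputs. No finite-depth network with a fixed number of stochastic weights has this property. We also obtain approximation in relative entropy for compactly supported continuous densities, and recover the original pathwise guarantee in the dimension that deterministic Neural ODEs already need.

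## 1. Introduction

A Neural ODE (Chen et al., 2018) replaces the layers of a residual network by a flow. Xu et al. (2022) made this model Bayesian by letting its weights solve a stochastic differential equation. Simulating noise in every weight at every depth is costly, so Calvo-Ordoñez et al. (2024) confined the noise to an interval of depths or to a subset of the weights. Their main theorem says that the resulting PSDE-BNNs are Universal Conditional Distribution Approximators (UCDAs).

That theorem does not say how little stochasticity is needed. It assumes a continuous generator with $m\ge d_y$ Gaussian inputs, and its proof uses $d_x+d_y+m$ hidden coordinates. The proof also drives $\max\{m,m_\gamma\}$ weights by Brownian motion, where $m_\gamma$ is the parameter count of a network that approximates the generator. Finally, closeness to a generator gives closeness of laws only in a weak sense, which does not control the probabilities of general events.

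Later results on stochastic networks also use weak metrics. At finite depth, Linhard and Filippone (2026), building on Sharma et al. (2023), obtain universality in the bounded Lipschitz metric from $d_y$ stochastic biases and $d_x$ deterministic units in the first layer. Piatti et al. (2026) show that the terminal laws of gated linear SDEs of unrestricted width are dense in Wasserstein distance, even with one Brownian motion. Wasserstein approximation from scalar noise was studied earlier by Bailey and Telgarsky (2018).

Total variation and relative entropy guarantees are known for single-neuron normalising flows (Ruiz-Balet and Zuazua, 2024; Álvarez-López et al., 2024; Geshkovski and Ruiz-Balet, 2026). Those flows transport an initial state that already has a full-dimensional density. In a PSDE-BNN the initial state is a point, and all inputs share the same random weights.

Our contributions are the following.

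- We determine the least hidden dimension of a universal PSDE-BNN. It is $\max\{d_x,d_y,2\}$, and it is attained with one neuron, one scalar Brownian motion and no KL penalty on the weights. No continuous generator is required.
- We prove that the same network approximates joint predictive densities at any number of inputs in total variation, uniformly in the inputs. We also give a uniform guarantee in relative entropy.
- We show that the pathwise conclusion of Calvo-Ordoñez et al. needs no hidden coordinates for the noise. Dimension $d_x+d_y$ always suffices.
- We show that these guarantees persist when any of the other weights also diffuse. This includes the fully stochastic model of Xu et al.

## 2. Background and Preliminaries

**Neural ODEs.** A *flow map* of $\mathbb R^d$ is the time-one map of $\dot h=V(t,h)$, where $V$ is Lipschitz in $h$ uniformly in $t$, and is continuous apart from jumps at finitely many times. Compositions of flow maps are flow maps.

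For $d\ge\max\{d_x,d_y\}$, let $\iota:\mathbb R^{d_x}\to\mathbb R^d$ pad with zeros, and let $\Pi:\mathbb R^d\to\mathbb R^{d_y}$ keep the first $d_y$ coordinates. We call $d$ *sufficient* for a compact set $\mathcal X\subset\mathbb R^{d_x}$ if the maps $\Pi\circ\Phi\circ\iota$, with $\Phi$ a flow map, are dense in $C(\mathcal X,\mathbb R^{d_y})$. In general $d_x$ is not sufficient (Dupont et al., 2019), whereas $d_x+d_y$ is (Zhang et al., 2020). Hwang (2023) and Zhou et al. (2026) give finer bounds for deterministic networks.

**PSDE-BNNs.** A PSDE-BNN has a hidden state $h_t\in\mathbb R^{d_h}$ and weights $w_t\in\mathbb R^{d_w}$ satisfying
$$
\mathrm dh_t=f_h(t,h_t;w_t)\,\mathrm dt,\qquad \mathrm dw_t=f_q(t,w_t;\theta)\,\mathrm dt+g_p(t,w_t)\,\mathrm dB_t ,
$$
with $g_p=0$ outside an interval $(t_1,t_2)$. It starts from $h_0=a(x)$ and outputs $\hat Y_x=\mathcal L h_1$, where $a$ is continuous and $\mathcal L$ is linear. For each weight path, the map $h_0\mapsto h_1$ is assumed to be a flow map. The Brownian motion is independent of the input.

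For $\mathbf x=(x_1,\dots,x_k)$, the *joint predictive law* $Q_{\mathbf x}$ is the law of $(\hat Y_{x_1},\dots,\hat Y_{x_k})$, computed with one weight path.

**Generators and distances.** A *generator* is a map $\tilde f:\mathbb R^m\times\mathcal X\to\mathbb R^{d_y}$ that is Borel in its first argument. With $\eta\sim\mathcal N(0,I_m)$, we write $P_{\mathbf x}$ for the law of $(\tilde f(\eta,x_l))_{l\le k}$. The generator is *stochastically continuous* if $x\mapsto\tilde f(\eta,x)$ is continuous in probability.

Every weakly continuous conditional distribution $x\mapsto P_x$ has such a generator, by a theorem of Blackwell and Dubins (Lemma 1 below). So does every process that is continuous in probability: realise its values on a countable dense set as a function of $\eta$, and take limits in probability.

We write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The distance $d_{\rm BL}(P,Q)$ is the supremum of $|\int f\,\mathrm d(P-Q)|$ over $1$-Lipschitz functions with $|f|\le1$. The standard Gaussian density is denoted by $\phi$.

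## 3. Method

### 3.1 A Single Neuron with a Single Stochastic Weight

Fix an activation $\rho:\mathbb R\to\mathbb R$ that is continuous and whose distributional second derivative is a nonzero finite signed measure. Such a $\rho$ is Lipschitz. Examples are ReLU, leaky ReLU, softplus, ELU, GELU, SiLU, tanh and the sigmoid.

Fix any $\sigma>0$, $\lambda\ge0$ and $0\le t_1<t_2\le1$, and write $d=d_h$. The weights are $c=(u,v,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ and a scalar $z$, so $d_w=2d+2$. The network is
$$
\begin{aligned}
\mathrm dh_t&=u_t\,\rho(v_t\cdot h_t+b_t+z_t)\,\mathrm dt, & h_0&=\iota x,\quad \hat Y_x=\Pi h_1,\\
\mathrm dc_t&=f_D(t;\theta)\,\mathrm dt,\\
\mathrm dz_t&=-\lambda z_t\,\mathrm dt+\sigma\mathbf 1_{(t_1,t_2)}(t)\,\mathrm dB_t, & z_0&=0,
\end{aligned}\tag{1}
$$
where $B$ is one-dimensional. In the terminology of Calvo-Ordoñez et al., this combines a horizontal and a vertical cut.

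### 3.2 Trainable Parameters

Only $c_0$ and $\theta$ depend on the target. The weight $z$ follows its Ornstein–Uhlenbeck prior, so the KL term of the ELBO is zero.

We call the path $c\in C([0,1],\mathbb R^{2d+1})$ the *control*. Let $f_D$ range over one-hidden-layer networks with a continuous non-polynomial activation. These are dense in the continuous functions on $[0,1]$ (Leshno et al., 1993), so the controls they produce are dense in the supremum norm. Any property that holds on a non-empty open set of controls therefore holds for some $(c_0,\theta)$.

## 4. Expressivity Guarantees

Throughout, $d_*=\max\{d_x,d_y,2\}$. The proofs are in Appendix A.

### 4.1 PSDE-BNNs of Hidden Dimension Below $d_*$ are not UCDAs

The following obstruction allows any number of weights, any noise and any continuous pre-processing.

**Theorem 4.1.** *For $x\in[-1,1]^{d_x}$, let $P_x$ have the density*
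$$
p(x,y)=\phi(y)\Big(1+\frac1{2d_x}\sum_{j=1}^{d_x}x_j\sin(jy_1)\Big),\qquad y\in\mathbb R^{d_y}.
$$
*There is $\varepsilon_0>0$ such that every PSDE-BNN with $d_h<d_*$ satisfies $\sup_x d_{\rm BL}(Q_x,P_x)\ge\varepsilon_0$.*

This target has a continuous generator, given by the quantile transform in $y_1$.

### 4.2 One Stochastic Weight Gives a UCDA in Dimension $d_*$

Our main result is as follows.

**Theorem 4.2.** *Let $\mathcal X\subset\mathbb R^{d_x}$ be compact, let $\tilde f$ be a stochastically continuous generator, and consider the network (1) with $d\ge d_*$. There is $\eta\sim\mathcal N(0,I_m)$, a function of $B$, such that for every $\varepsilon\in(0,1)$ each of the following conclusions holds on some non-empty open set of controls.*

*(i) **Approximation in probability.***
$$\sup_{x\in\mathcal X}\mathbb P\big(|\hat Y_x-\tilde f(\eta,x)|>\varepsilon\big)\le\varepsilon .$$

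*(ii) **Joint laws in total variation.** Let $k\ge1$ and $\mathcal K\subset\mathcal X^k$. If the laws $P_{\mathbf x}$, $\mathbf x\in\mathcal K$, have densities forming a relatively compact subset of $L^1(\mathbb R^{kd_y})$, then*
$$\sup_{\mathbf x\in\mathcal K}d_{\rm TV}(Q_{\mathbf x},P_{\mathbf x})\le\varepsilon .$$

*(iii) **Relative entropy.** If $P_x$ has a jointly continuous density $p(x,y)$ and $D\subset\mathbb R^{d_y}$ is compact, then*
$$Q_x(A)\ge(1-\varepsilon)P_x(A)\quad\text{for all }x\in\mathcal X\text{ and all Borel }A\subset D .$$
*In particular, if every $P_x$ is supported in $D$, then $\sup_xD_{\rm KL}(P_x\|Q_x)\le-\log(1-\varepsilon)$.*

*(iv) **Pathwise approximation.** If $\tilde f$ is continuous in $x$ and $d$ is sufficient for $\mathcal X$, for instance if $d\ge d_x+d_y$, then*
$$\mathbb P\Big(\sup_{x\in\mathcal X}|\hat Y_x-\tilde f(\eta,x)|\le\varepsilon\Big)\ge1-\varepsilon .$$

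Part (iv) is the conclusion of the main theorem of Calvo-Ordoñez et al. Its condition on $d$ is necessary for any class of PSDE-BNNs with $a=\iota$ and $\mathcal L=\Pi$. To see this, take generators that do not depend on $\eta$ and fix one successful weight path.

Part (i) and Theorem 4.1 identify $d_*$ as the exact threshold for approximation in law. In particular, no augmentation is needed when $d_x\ge\max\{d_y,2\}$. Calvo-Ordoñez et al. show that, for a certain target, almost every sample of an unaugmented network errs at some input. The two statements are compatible because that input can vary with the sample.

By Scheffé's lemma, the hypothesis of (ii) holds whenever $\mathcal K$ is compact and the densities are jointly continuous. An example is any Gaussian process with continuous mean and continuous, strictly positive definite covariance, with $\mathcal K$ the set of tuples whose points are at least a fixed distance apart.

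Part (ii) separates infinite from finite depth. If the output is a locally Lipschitz function of $n$ random scalars, then $Q_{\mathbf x}$ is concentrated on a Lebesgue null set as soon as $kd_y>n$. Its total variation distance from every law with a density is then $1$. A finite-depth network thus needs at least $kd_y$ stochastic weights for (ii), while (1) needs one for every $k$.

The construction has two stages.

- **Selection.** On a very short interval, $z_t$ is nearly equal to a single random number $\xi$. Fast controls use this interval to apply a flow map that depends on $\xi$. This gives (i) and (iv).
- **Smoothing.** The network then reads $z$ at pairs of later times. Each pair yields an independent Gaussian variable, which is added to one hidden coordinate within a thin slab of the state space. Different inputs therefore receive nearly independent Gaussian perturbations. We control the errors in Lipschitz norm, which gives a lower bound on the joint density, and hence (ii) and (iii).

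Several tools come from earlier work. Treating $\xi$ as a frozen parameter is the viewpoint of ensemble control (Agrachev et al., 2016). Shrinking and moving grid cells follows Li et al. (2023) and Ruiz-Balet and Zuazua (2023), and shifted grids with disjoint gaps go back to Kolmogorov (1957). Our shears are the additive couplings of Dinh et al. (2014). Bounding a law from below through finitely many coordinates of the noise is familiar from the theory of degenerate diffusions (see Shirikyan, 2018).

### 4.3 Arbitrary Targets and Other Partitions of the Weights

When the error is averaged over the input, compactness and continuity can both be dropped.

**Corollary 4.3.** *Let $(X,Y)$ be any random vector in $\mathbb R^{d_x}\times\mathbb R^{d_y}$, with conditional laws $P_x$. For $d\ge d_*$ and $\varepsilon>0$, some network (1) satisfies $\mathbb E\,d_{\rm BL}(Q_X,P_X)\le\varepsilon$. If $P_X$ is almost surely absolutely continuous, some network (1) satisfies $\mathbb E\,d_{\rm TV}(Q_X,P_X)\le\varepsilon$.*

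Because Theorem 4.2 holds on open sets of controls, it also tolerates noise in the remaining weights.

**Corollary 4.4.** *Let any prescribed coordinates of $c$ also diffuse on $(t_1,t_2)$, with coefficient $\sigma$ and independent Brownian motions. Each conclusion of Theorem 4.2 then holds for a drift of $c$ of the form $-Kc+f_D(t;\theta)$, with $K>0$. The KL divergence to the Ornstein–Uhlenbeck prior on the stochastic weights is finite.*

Taking all coordinates gives a purely vertical cut. If also $(t_1,t_2)=(0,1)$, it gives a fully stochastic network.

## 5. Conclusion and Future Work

One neuron and one stochastic weight make a PSDE-BNN universal in the smallest possible hidden dimension, and the approximation extends to joint predictive laws in total variation. These results concern expressivity. The hypernetwork $f_D$ and the magnitude of the control grow as $\varepsilon\to0$, and we give no rate for this growth. Finding such rates, and understanding which of these approximations training can reach, are left open.

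## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

If $d_h<d_*$, one of three cases occurs.

*Case 1: $d_h<d_y$.* All outputs lie in a hyperplane $H$. The function $\min\{1,\operatorname{dist}(\cdot,H)\}$ has integral $0$ under $Q_0$. Under $P_0=\mathcal N(0,I)$ its integral is a positive constant that does not depend on $H$.

*Case 2: $d_h<d_x$.* By the Borsuk–Ulam theorem, $a(x)=a(-x)$ for some unit vector $x$, and so $Q_x=Q_{-x}$. The map $x\mapsto P_x$ is continuous, and it is injective because the functions $\sin(jy_1)$ are linearly independent. The error is therefore at least
$$\tfrac12\min_{|x|=1}d_{\rm BL}(P_x,P_{-x})>0.$$

*Case 3: $d_h=d_x=d_y=1$.* Flow maps of the line are increasing. Hence either $\hat Y_1\ge\hat Y_{-1}$ for all weight paths, or the reverse inequality holds for all of them. So $Q_1$ and $Q_{-1}$ are stochastically ordered.

Stochastic order passes to weak limits. If the error could be arbitrarily small, $P_1$ and $P_{-1}$ would therefore be ordered. But
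$$(P_1-P_{-1})\big((t,\infty)\big)=\int_t^\infty\phi(y)\sin y\,\mathrm dy .$$
Splitting the integral at multiples of $\pi$ gives an alternating series with strictly decreasing terms. The integral is thus positive at $t=0$ and negative at $t=\pi$, a contradiction. $\square$

### A.2 Proof of Theorem 4.2

We begin with one known result and four auxiliary lemmas.

**Lemma 1** (Blackwell and Dubins, 1983). *On one standard probability space there are random variables $Z_P$, indexed by the probability measures $P$ on $\mathbb R^{d_y}$, with the following properties. Each $Z_P$ has law $P$. For each $P$, almost surely, the map $P'\mapsto Z_{P'}$ is continuous at $P$ for the weak topology.*

For a closed ball $W$, put $\|F\|_W=\sup_W|F|+\operatorname{Lip}(F|_W)$. Maps converge *strongly* if they converge in this norm on every ball.

Strong convergence to $C^1$ limits is preserved by composition. Indeed,
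$$G_n\circ F_n-G\circ F=(G_n-G)\circ F_n+(G\circ F_n-G\circ F).$$
The first term tends to $0$ strongly. The second tends to $0$ locally uniformly, and so does its almost everywhere derivative $DG(F_n)DF_n-DG(F)DF$. Likewise, locally uniform convergence to continuous limits is preserved by composition.

Fix $\kappa\in C_c^\infty((0,1))$ with $\kappa\ge0$ and $\int\kappa=1$, and define the smooth function
$$\rho_1(a)=\int_0^1\kappa(r)\rho(a+r)\,\mathrm dr .$$

**Lemma 2.** *For $q\ge1$, the functions $(y,\xi)\mapsto\rho_1(v\cdot y+b+\xi)$ span a dense subspace of $C^1(\mathbb R^q\times\mathbb R)$. The functions $\rho(v\cdot y+b+\xi)$ span a dense subspace of $C(\mathbb R^q\times\mathbb R)$. Both statements refer to convergence on compact sets.*

*Proof.* A continuous linear functional on $C^1(\mathbb R)$ is a compactly supported distribution $T$. Suppose it annihilates all translates of $\rho_1$. Differentiating twice gives $\check T*\check\kappa*\rho''=0$, where the check denotes reflection.

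The Fourier transform of $\rho''$ is continuous and is nonzero on some interval. The transforms of $\check T$ and $\check\kappa$ are entire, and the latter is not identically zero. Hence $T=0$. By the Hahn–Banach theorem, the translates of $\rho_1$ span a dense subspace of $C^1(\mathbb R)$.

The closed span in the lemma therefore contains $\cos(\omega(v\cdot y+\xi)+b)$ for all $\omega,v,b$. The frequencies $(\omega v,\omega)$ are dense in $\mathbb R^{q+1}$, so it contains all trigonometric polynomials. These are dense in $C^1$ on every ball.

The second claim follows because $\rho_1$ is a locally uniform limit of Riemann sums of translates of $\rho$. $\square$

We build controls from pulses. Parametrise a closed interval $J$ affinely by $r\in[0,1]$. A *pulse* on $J$ with data $(u,v,b)$ is given by
$$u_t=\kappa(r)\,u/|J|,\qquad v_t=v,\qquad b_t=b\ \ (\textit{plain})\quad\text{or}\quad b_t=b+r\ \ (\textit{swept}).$$

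A *schedule* on a time range consists of finitely many pulses on disjoint intervals in its interior. On the remaining, *idle*, intervals we set $u_t=0$ and interpolate $(v_t,b_t)$ linearly, with value $0$ at both ends of the range. Schedules are continuous and can be concatenated. Their components $v_t,b_t$ are bounded in terms of the data alone.

**Lemma 3.** *Let $z^g_t=z^\circ_t+e(t)\cdot g$ for $g\in\mathbb R^n$, where $z^\circ$ and $e$ are fixed continuous functions and $n\ge0$. Drive the hidden equation in (1) by $z^g$ and by a control within uniform distance $\vartheta$ of a schedule with fixed data. Regard its solution over an interval as a function of $g$ and of the initial state $h$.*

*For a pulse placed in $[s,s+\tau]$, and for idle intervals, the following limits hold as $(\tau,\vartheta)\to(0,0)$. They are uniform in the control and in the placement.*

*(a) Over an idle interval, the solution converges strongly to $h$.*

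*(b) Over a plain pulse, it converges locally uniformly to the time-one map of $\dot h=u\rho(v\cdot h+b+z^g_s)$.*

*(c) Over a swept pulse with $u\cdot v=0$, it converges strongly to $h+u\rho_1(v\cdot h+b+z^g_s)$.*

*Proof.* Fix a ball $W$ in the variables $(h,g)$. All error terms below are measured in $\|\cdot\|_W$. The quantities $\int|u_t|\,\mathrm dt$, $v_t$, $b_t$, $z^\circ$ and $e$ are uniformly bounded. By Grönwall's inequality, the hidden state and the pre-activation are uniformly bounded in $\|\cdot\|_W$. This proves (a), since $|u_t|\le\vartheta$ on an idle interval.

On a pulse, write $h_r$ and $A_r$ for the state and pre-activation at relative time $r$. Then
$$h_r=h+u\int_0^r\kappa(r')\rho(A_{r'})\,\mathrm dr'+O(\vartheta).\tag{2}$$
For a plain pulse, $A_r=v\cdot h_r+b+z^g_s+o(1)$. Grönwall's inequality and $\int\kappa=1$ give (b).

In case (c), equation (2) gives $v\cdot h_r=v\cdot h+O(\vartheta)$. Hence $A_r=A+r+o_r$, where $A=v\cdot h+b+z^g_s$ is affine in $(h,g)$ and $\beta:=\sup_r\|o_r\|_W\to0$. It remains to bound
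$$\Delta=\int_0^1\kappa(r)\big[\rho(A+r+o_r)-\rho(A+r)\big]\,\mathrm dr .$$
Clearly $|\Delta|\le\operatorname{Lip}(\rho)\beta$.

Take $\rho'$ right-continuous. For a Lipschitz function $f$ of one variable, $(\rho\circ f)'=\rho'(f)f'$ almost everywhere, since $f'=0$ almost everywhere on the preimage of a null set. Along any unit-speed segment in $W$, the derivative of the bracket is therefore bounded almost everywhere by
$$|\nabla A|\;|\rho''|\big([A+r-\beta,\,A+r+\beta]\big)+\operatorname{Lip}(\rho)\beta .$$
For every $a\in\mathbb R$,
$$\int_{\mathbb R}|\rho''|\big([a+r-\beta,\,a+r+\beta]\big)\,\mathrm dr=2\beta\,|\rho''|(\mathbb R).$$
Fubini's theorem now gives $\operatorname{Lip}(\Delta|_W)=O(\beta)$. $\square$

We apply Lemma 3 path by path. Convergence for every path implies convergence in probability. We can therefore fix deterministic $\tau$ and $\vartheta$ so that, with probability as close to $1$ as desired, a given accuracy holds for all controls within $\vartheta$ at once. The suprema involved are measurable, since they can be taken over countable dense sets.

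Fix $s_0\in(t_1,t_2)$ and put $\xi=z_{s_0}$, a non-degenerate Gaussian variable. Let $\psi_T$ be the random map $h_0\mapsto h_T$.

**Lemma 4.** *Let $I_1,\dots,I_M\subset\mathbb R$ be disjoint compact sets and let $\Phi_1,\dots,\Phi_M$ be flow maps. Let $K\subset\mathbb R^d$ be compact, $T\in(s_0,1]$ and $\beta>0$. There are a schedule on $[0,T]$, a number $\vartheta>0$ and an event of probability at least $1-\beta$ on which, for every control within $\vartheta$ of the schedule,*
$$\xi\in I_l\ \Longrightarrow\ \sup_K|\psi_T-\Phi_l|\le\beta\qquad(1\le l\le M).$$

*Proof.* On $\mathbb R^d\times\mathbb R$, consider the time-one maps of
$$\dot h=u\rho(v\cdot h+b+\xi),\qquad\dot\xi=0.$$
Let $\mathcal G$ be the closure of their finite compositions under locally uniform convergence. It is closed under composition.

By the Lie product formula for Lipschitz fields, $\mathcal G$ contains the time-one map of every finite sum of these fields. By Lemma 2 and Grönwall's inequality, it contains the time-one map of $\dot h=\chi(\xi)V(h)$ whenever $\chi$ is bounded and continuous and $V$ is Lipschitz. Freezing time on a fine partition extends this to the fields $V(t,h)$ that define flow maps.

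Take $V$ to be the field of $\Phi_l$, and take $\chi$ equal to $1$ on $I_l$ and to $0$ on the other sets. Composing over $l$ gives an element of $\mathcal G$ that acts as $\Phi_l$ when $\xi\in I_l$. Some finite composition of single-neuron maps is within $\beta/2$ of it on $K\times\bigcup_lI_l$. Run its factors in order as plain pulses in $(s_0,s_0+\tau)$, and apply Lemma 3(a) and (b) with $n=0$. $\square$

Write $W_R$ for the closed centred ball of radius $R$.

**Lemma 5.** *Let $n\ge N$, $\zeta\in(0,1)$ and $G\sim\mathcal N(0,I_n)$. There are $R,\gamma>0$ and a continuous $\nu\ge0$ on $\mathbb R^N$, supported in $W_R$ and with $1-\zeta\le\int\nu\le1$, such that the following holds. If $\mathsf A\in\mathbb R^{N\times n}$ has orthonormal rows and a continuous map $S:\mathbb R^n\to\mathbb R^N$ satisfies $\|S-\mathsf A\|_{W_{2R+1}}\le\gamma$, then*
$$\mathbb P(S(G)\in A)\ge\int_A\nu\quad\text{for all Borel }A.$$

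*Proof.* After a rotation, $g=(g',g'')$ and $\mathsf Ag=g'$. Let $\gamma<1$ and fix $|g''|\le R$. On $W_{R+1}\subset\mathbb R^N$, the map $S(\cdot,g'')$ is bi-Lipschitz with Jacobian at most $(1+\gamma)^N$.

By the contraction principle, each $y\in W_R$ has a preimage $g'$ with $|g'-y|\le\gamma$. This preimage satisfies $\phi(g')\ge e^{-\gamma(R+1)}\phi(y)$. Changing variables and integrating over $g''$ shows that the law of $S(G)$ dominates the measure with density
$$\mathbb P(|G''|\le R)\,(1+\gamma)^{-N}e^{-\gamma(R+1)}\,\phi\,\mathbf 1_{W_R}.$$
Choose $R$ large and then $\gamma$ small, so that this density has mass greater than $1-\zeta$. Let $\nu$ be a nonnegative continuous minorant of mass at least $1-\zeta$. $\square$

**Proof of the theorem.** Choose a Borel map $\Gamma:\mathbb R\to\mathbb R^m$ such that $\eta:=\Gamma(\xi)\sim\mathcal N(0,I_m)$. Such a map exists because $\xi$ has no atoms. Put $F(\xi,x)=\tilde f(\Gamma(\xi),x)$. There are four steps.

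**Step 1: part (iv).** The map $\xi\mapsto F(\xi,\cdot)$ is Borel into the separable space $C(\mathcal X,\mathbb R^{d_y})$. Partition that space into countably many Borel sets of diameter at most $\varepsilon/3$. By inner regularity, finitely many of their preimages contain compact sets $I_1,\dots,I_M$ with $\mathbb P(\xi\in\bigcup_lI_l)\ge1-\varepsilon/2$.

Since $d$ is sufficient, there are flow maps $\Phi_l$ with
$$\sup_{x\in\mathcal X}|\Pi\Phi_l(\iota x)-F(\xi,x)|\le2\varepsilon/3\qquad(\xi\in I_l).$$
Lemma 4 with $K=\iota\mathcal X$, $T=1$ and $\beta=\varepsilon/3$ proves (iv).

For completeness, we check that every $d\ge d_x+d_y$ is sufficient. For a Lipschitz map $f:\mathbb R^{d_x}\to\mathbb R^{d_y}$, the field $(0,f(x),0)$ carries $(x,0,0)$ to $(x,f(x),0)$. A rotation then brings $f(x)$ to the first $d_y$ coordinates. Rotations are flow maps, and Lipschitz maps are dense in $C(\mathcal X,\mathbb R^{d_y})$.

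**Step 2: part (i).** Define $\Lambda:\mathbb R^{d_y}\to\mathbb R^d$ by $\Lambda y=(y,y_1,\dots,y_1)$, and put $\bar F=\Lambda F$. We show that for every $T\in(s_0,1]$ and $\beta\in(0,1)$, all controls close enough to some schedule on $[0,T]$ satisfy
$$\sup_{x\in\mathcal X}\mathbb P\big(|\psi_T(\iota x)-\bar F(\xi,x)|>\beta\big)\le\beta.\tag{3}$$
Since $\Pi\Lambda$ is the identity, this gives (i).

*Moving cells.* Given finitely many disjoint compact convex sets $C_i\subset\mathbb R^d$ and open balls $O_i$, some flow map sends each $C_i$ into $O_i$.

To see this, choose $p_i\in C_i$ and $p_i'\in O_i$, all distinct. Since $d\ge2$, we can move the points $p_i$ to $p_i'$ one at a time, along polygonal paths that avoid the other points. For each segment, use a smooth compactly supported field that is constant on the segment and vanishes at the other points. The resulting flow map sends a neighbourhood of $p_i$ into $O_i$. Precede it by the flow, run for a long time, of a smooth compactly supported field equal to $p_i-h$ on each $C_i$.

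*The grids.* Put $\beta'=\beta/4$. By uniform continuity in probability, there is $\ell>0$ such that
$$\mathbb P\big(|\bar F(\xi,x)-\bar F(\xi,x')|>\beta'\big)\le3^{-d_x}\beta'\quad\text{whenever }|x-x'|_\infty\le2\ell .$$
Consider the finitely many boxes $\ell(\mathbf n+[0,2]^{d_x})$, $\mathbf n\in\mathbb Z^{d_x}$, that meet $\mathcal X$. Choose a point $x_{\mathbf n}\in\mathcal X$ in each. Any point lies in at most $3^{d_x}$ boxes.

Take an integer $q\ge d_x/\beta'$. For $0\le j<q$, define cells inside these boxes by
$$C_{\mathbf n,j}=\ell\Big(\mathbf n+\big[\tfrac{j+1}q,\,1+\tfrac jq\big]^{d_x}\Big).$$
For fixed $j$ the cells are disjoint. A point $x\in\mathcal X$ misses all of them only if some $x_i/\ell$ has fractional part in $(j/q,(j+1)/q)$. This happens for at most $d_x$ values of $j$.

*Selection.* Let $j(\xi)$ be a Borel function of $\xi$ that is uniform on $\{0,\dots,q-1\}$. As in Step 1, choose disjoint compact sets $I_1,\dots,I_M$ of total probability at least $1-\beta'$ such that, on $I_l$, the index $j(\xi)$ equals a constant $j_l$ and each $\bar F(\xi,x_{\mathbf n})$ is within $\beta'$ of a constant $y_{\mathbf n,l}$. Let $\Phi_l$ send each $\iota C_{\mathbf n,j_l}$ into the ball of radius $\beta'$ about $y_{\mathbf n,l}$. Apply Lemma 4 with $K=\iota\mathcal X$ and accuracy $\beta'$.

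For fixed $x$, each of the following has probability at most $\beta'$:

- the event of Lemma 4 fails;
- $\xi\notin\bigcup_lI_l$;
- $x$ lies in no cell $C_{\mathbf n,j(\xi)}$;
- $|\bar F(\xi,x)-\bar F(\xi,x_{\mathbf n})|>\beta'$ for some box containing $x$.

Outside these events, $\xi\in I_l$ and $x\in C_{\mathbf n,j_l}$ for some $l$ and $\mathbf n$. Consecutive terms of
$$\psi_T(\iota x),\quad\Phi_l(\iota x),\quad y_{\mathbf n,l},\quad\bar F(\xi,x_{\mathbf n}),\quad\bar F(\xi,x)$$
then differ by at most $\beta'$. This proves (3).

**Step 3: a lower bound on joint laws.** Fix $k$ and put $N=kd_y$. Let $U\subset\mathbb R^N$ consist of the tuples $(y^1,\dots,y^k)$ with $y^l_i\ne y^{l'}_i$ for all $i$ and all $l\ne l'$. This set is open and has null complement. For $k=1$ it is the whole space. The maps $\Lambda$ and $\Pi$ act on tuples componentwise.

*Claim.* For every compact $D\subset U$ and $\zeta\in(0,1)$, there are $\delta_0>0$ and a continuous compactly supported $\nu\ge0$ with $1-\zeta\le\int\nu\le1$ such that the following holds. For all $0<\delta\le\delta_0$ and $\alpha>0$, on a non-empty open set of controls,
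$$Q_{\mathbf x}(A)\ge\int_A\big[(\nu_\delta*P_{\mathbf x})(\mathbf y)-\alpha\big]\,\mathrm d\mathbf y\qquad(\mathbf x\in\mathcal X^k,\ A\subset D\text{ Borel}),\tag{4}$$
where $\nu_\delta=\delta^{-N}\nu(\cdot/\delta)$.

*(a) The ideal perturbation.* Let $C$ be the closed $\varrho$-neighbourhood of $\Lambda D$ in $(\mathbb R^d)^k$. Choose $\varrho>0$ so small that, for $\mathbf h\in C$ and $j\in\{1,2\}$, the numbers $h^1_j,\dots,h^k_j$ differ pairwise by more than $\varrho$. Choose finitely many $\chi_\mu\in C_c^\infty(\mathbb R)$, each with support of diameter less than $\varrho$, such that $\sum_\mu\chi_\mu^2=1$ on an interval containing all these numbers.

Put $j(1)=2$ and $j(i)=1$ for $i\ge2$. With $\mathbf e_i$ the standard basis vectors, enumerate the fields
$$h\mapsto\chi_\mu(h_{j(i)})\,\mathbf e_i\qquad(1\le i\le d_y,\ \text{all }\mu)$$
as $V_1,\dots,V_n$. Let $\mathsf A(\mathbf h)$ be the $N\times n$ matrix whose $p$-th column is $(\Pi V_p(h^l))_{l\le k}$.

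For $\mathbf h\in C$ this matrix has orthonormal rows. Rows with different $i$ have disjoint supports. Rows $(l,i)$ and $(l',i)$ have inner product
$$\sum_\mu\chi_\mu(h^l_{j(i)})\chi_\mu(h^{l'}_{j(i)})=\mathbf 1_{l=l'} .$$
In particular $n\ge N$. Take $R,\gamma,\nu$ from Lemma 5, and define
$$\Psi_\delta(h,g)=(\mathrm{id}+\delta g_nV_n)\circ\dots\circ(\mathrm{id}+\delta g_1V_1)(h).$$
This is smooth in $(\delta,h,g)$, so $\delta^{-1}(\Psi_\delta(h,g)-h)\to\sum_pg_pV_p(h)$ strongly as $\delta\to0$. Choose $\delta_0$ such that $\|\Lambda\|\delta_0R\le\varrho/2$ and, for all $\delta\le\delta_0$ and $\mathbf h\in C$,
$$\Big\|\,\delta^{-1}\big(\Pi\Psi_\delta(h^l,\cdot)-\Pi h^l\big)_{l\le k}-\mathsf A(\mathbf h)\Big\|_{W_{2R+1}}\le\gamma/2.\tag{5}$$
From now on $\delta\le\delta_0$ is fixed.

*(b) Gaussian variables in the weight path.* Choose times
$$s_0<s_*<s_1<s_1'<\dots<s_n<s_n'<t_2$$
with all gaps $s_p'-s_p$ equal. The Ornstein–Uhlenbeck transition formula gives constants $\mathsf a,\mathsf b>0$ such that
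$$z_{s_p'}-\mathsf a\,z_{s_p}=\mathsf b\,G_p,$$
where $G=(G_1,\dots,G_n)\sim\mathcal N(0,I_n)$ is independent of $z|_{[0,s_*]}$.

Put $e(t)=\operatorname{Cov}(z_t,G)$ and $z^\circ_t=z_t-e(t)\cdot G$. The process $z^\circ$ is continuous and equals $z$ on $[0,s_*]$. It is independent of $G$, because the two are jointly Gaussian and uncorrelated. With $z^g=z^\circ+e\cdot g$, we have $z=z^G$ and
$$z^g_{s_p'}-\mathsf a\,z^g_{s_p}=\mathsf b\,g_p\qquad\text{for all }g\in\mathbb R^n.\tag{6}$$

*(c) Realising the perturbation.* The field $V_p$ does not depend on the coordinate that it moves. By (6), the map $\mathrm{id}+\delta g_pV_p$ is therefore the composition of the two shears
$$h\mapsto h-\frac{\delta\mathsf a}{\mathsf b}\,z^g_{s_p}V_p(h),\qquad h\mapsto h+\frac\delta{\mathsf b}\,z^g_{s_p'}V_p(h).$$
Each of these $2n$ shears has the form $h\mapsto h+f(h_j,z^g_s)\mathbf e_i$, with $j\ne i$ and $f$ smooth. Their reading times $s$ are in increasing order.

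By Lemma 2, approximate each $f$ in $C^1$ on compact sets by a finite sum of terms $u\rho_1(vh_j+b+z^g_s)$, with scalars $u,v,b$. The shear of such a sum is exactly the composition of the shears of its terms. For each term, place a swept pulse with data $(u\mathbf e_i,v\mathbf e_j,b)$ in $(s,s+\tau)$. For small $\tau$ this defines a schedule on $[s_*,1]$.

Let $\Psi(h,g)$ be the solution over $[s_*,1]$, driven by $z^g$ and by a control within $\vartheta$ of this schedule. Fix a path $z^\circ$. By Lemma 3(a) and (c), as $(\tau,\vartheta)\to(0,0)$ the map $\Psi$ converges strongly to the composition of the approximating shears. That composition converges strongly to $\Psi_\delta$ as the sums converge to the functions $f$.

Let $0<\beta<\min\{1,\varrho/2\}$. We can thus fix first the sums, and then $\tau$ and $\vartheta$, to obtain an event $E\in\sigma(z^\circ)$ with $\mathbb P(E)\ge1-\beta$ and the following property. On $E$, for all these controls and all $\mathbf h\in C$, the map
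$$S_{\mathbf h}(g)=\delta^{-1}\big(\Pi\Psi(h^l,g)-\Pi h^l\big)_{l\le k}$$
is within $\gamma/2$ of the corresponding map for $\Psi_\delta$, in $\|\cdot\|_{W_{2R+1}}$. By (5), it is within $\gamma$ of $\mathsf A(\mathbf h)$.

*(d) Joining the stages.* On $[0,s_*]$, use the schedule from (3) with $T=s_*$ and accuracy $\beta/k$. Consider any control close enough to the concatenated schedule. Put
$$\mathbf H=(\psi_{s_*}(\iota x_l))_{l\le k},\qquad\mathbf Y=(F(\xi,x_l))_{l\le k}.$$
Both are functions of $z^\circ$. The vector $\mathbf Y$ has law $P_{\mathbf x}$, and $\mathbb P(|\mathbf H-\Lambda\mathbf Y|>\beta)\le\beta$.

The joint output is $\Pi\mathbf H+\delta S_{\mathbf H}(G)$. Conditioning on $z^\circ$ and applying Lemma 5 gives
$$Q_{\mathbf x}(A)\ge\int_A\mathbb E\big[\mathbf 1_E\,\mathbf 1_{\mathbf H\in C}\,\nu_\delta(\mathbf y-\Pi\mathbf H)\big]\,\mathrm d\mathbf y.\tag{7}$$

Let $\mathbf y\in D$ and suppose $|\mathbf H-\Lambda\mathbf Y|\le\beta$. If $\nu_\delta(\mathbf y-\mathbf Y)>0$, then $|\mathbf Y-\mathbf y|\le\delta R$. In that case $|\mathbf H-\Lambda\mathbf y|\le\varrho$, so $\mathbf H\in C$. Writing $\omega$ for the modulus of continuity of $\nu_\delta$, we obtain
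$$\mathbf 1_{\mathbf H\in C}\,\nu_\delta(\mathbf y-\Pi\mathbf H)\ge\nu_\delta(\mathbf y-\mathbf Y)-\omega(\beta).$$
This inequality is trivial if $\nu_\delta(\mathbf y-\mathbf Y)=0$. The integrand in (7) is therefore at least
$$(\nu_\delta*P_{\mathbf x})(\mathbf y)-\omega(\beta)-2\beta\sup\nu_\delta .$$
Since $\delta$ was fixed before $\beta$, a small enough $\beta$ gives (4).

**Step 4: parts (ii) and (iii).** For (ii), write $p_{\mathbf x}$ for the densities and put $\zeta=\varepsilon/4$. Relative compactness in $L^1$ gives a compact $D\subset U$ with $P_{\mathbf x}(D)\ge1-\zeta$ for all $\mathbf x\in\mathcal K$. It also makes the $L^1$ convergence $\nu_\delta*p_{\mathbf x}\to(\int\nu)\,p_{\mathbf x}$ uniform on $\mathcal K$.

Choose $\delta\le\delta_0$ with $\sup_{\mathcal K}\|\nu_\delta*p_{\mathbf x}-p_{\mathbf x}\|_1\le2\zeta$, and then $\alpha$ with $\alpha\operatorname{vol}(D)\le\zeta$. For every Borel set $A$, inequality (4) gives
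$$Q_{\mathbf x}(A)\ge Q_{\mathbf x}(A\cap D)\ge P_{\mathbf x}(A\cap D)-3\zeta\ge P_{\mathbf x}(A)-\varepsilon .$$
Applying this also to the complement of $A$ proves (ii).

For (iii), put $\zeta=\varepsilon/3$ and $p'(x,y)=(1-\zeta)p(x,y)+\zeta\phi(y)$. By Scheffé's lemma and Lemma 1, these densities have a stochastically continuous generator. Apply the claim to that generator, with $k=1$.

The function $p'$ is continuous and positive, and $\nu_\delta*p'(x,\cdot)\to(\int\nu)\,p'(x,\cdot)$ uniformly on $\mathcal X\times D$. For small $\delta$ and $\alpha$ we therefore have
$$\nu_\delta*p'-\alpha\ge(1-2\zeta)p'\ge(1-\varepsilon)p\quad\text{on }\mathcal X\times D .$$
With (4), this proves the first assertion of (iii). If $P_x$ is supported in $D$, it gives $\mathrm dP_x/\mathrm dQ_x\le(1-\varepsilon)^{-1}$, and the entropy bound follows. $\square$

### A.3 Proof of Corollary 4.3

The map $x\mapsto P_x$ is Borel into the separable space of probability measures with the metric $d_{\rm BL}$. By Lusin's theorem, it is continuous on a compact set $\mathcal X$ with $\mathbb P(X\in\mathcal X)\ge1-\varepsilon$. Lemma 1 and Theorem 4.2(i) give $d_{\rm BL}(Q_x,P_x)\le3\varepsilon$ on $\mathcal X$. Since $d_{\rm BL}\le2$, the expected error is at most $5\varepsilon$.

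In the absolutely continuous case, a jointly measurable version of the density defines a Borel map into $L^1$. Choose $\mathcal X$ so that this map is continuous on it, and apply Theorem 4.2(ii) with $k=1$. The expected total variation error is at most $2\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

### A.4 Proof of Corollary 4.4

The open set in Theorem 4.2 contains a closed ball of some radius $\vartheta$ about a smooth control $\bar c$. Set $c_0=\bar c_0$, and choose $f_D$ within $K\vartheta/2$ of $\dot{\bar c}+K\bar c$. Let $M$ be the integrated noise in $c$. It is continuous, starts at $0$ and is independent of $z$. Then
$$c_t-\bar c_t=\int_0^te^{-K(t-r)}(f_D-\dot{\bar c}-K\bar c)(r)\,\mathrm dr+\int_0^te^{-K(t-r)}\,\mathrm dM_r .$$

The first term has norm at most $\vartheta/2$. The second equals
$$e^{-Kt}M_t+\int_0^tKe^{-K(t-r)}(M_t-M_r)\,\mathrm dr,$$
which tends to $0$ uniformly in $t$ as $K\to\infty$, for every continuous path $M$ with $M_0=0$.

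For large $K$, the control $c$ therefore lies in the ball with probability at least $1-\varepsilon$. Conditioning on $c$, which is independent of $z$, gives each conclusion of Theorem 4.2 with $2\varepsilon$ in place of $\varepsilon$.

The drift acts coordinatewise, so the weights without noise remain deterministic. On the stochastic weights, the posterior and prior drifts differ by an affine function of a Gaussian process, with bounded coefficients. The KL divergence is the expected integral of the squared norm of this difference over $(t_1,t_2)$, divided by $2\sigma^2$, and is therefore finite. $\square$
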